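# Robust Watermarking without the Model: From Hashing to Optimal Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector that knows the language model can tolerate a prescribed set of edits with Type I error $e^{-H}$, where $H$ is the model's *robust entropy*. We determine how much of this exponent survives when the detector does not know the model. Suppose the user may substitute $c$ of $n$ tokens from a vocabulary of size $k$, and let $V=c\ln(nk/c)$. We find the optimal exponent to first order, for every $c$, as $nk/c$ grows. It is $H/(c+1)$ at low entropy and approaches $H^2/(H+V)$ for large $c$. The optimal watermark hashes random groups of tokens to a specific number of codes. We also treat users who may rewrite any member of a given family of sets of passages. Over large alphabets the exponent is then $H/\Gamma$, where $\Gamma$ is the largest size of a minimal set that cannot be rewritten. Keeping the key secret improves these exponents by at most a factor $1/(1-\beta)$, where $\beta$ is the Type II error.

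| Edits | Model known | Model unknown |
|---|---|---|
| None (Huang et al., 2025) | $H$ | $H$ |
| $c$ substitutions, $H\le V/c$ | $H$ | $H/(c+1)$ |
| $c$ substitutions, $c$ large | $H$ | $H^2/(H+V)$ |
| Any rewriting pattern, large alphabet | $H$ | $H/\Gamma$ |

Table 1: **Summary of results.** Each entry is the leading term of the best achievable $\ln(1/\alpha)$, where $\alpha$ is the Type I error. The last three entries of the right column are proved here, with matching upper and lower bounds.

## 1 Introduction

A statistical watermark couples the output of a language model with a key, and a detector tests whether a text depends on that key (Aaronson, 2022; Kirchenbauer et al., 2023). Two requirements are standard. The detector should work without the model or the prompt, and it should still work after the text has been edited.

Huang et al. (2025) formalize both requirements. They represent the key by a random rejection region $R$, coupled with the output $X$. A watermark is *model-agnostic* if the law of $R$ does not depend on the model. It is *robust* if $R$ contains every permitted edit of $X$. They optimize each requirement separately. Without edits, agnosticism is almost free: at a fixed Type II error, a uniformly random region loses only a constant number of nats. With edits, their optimal region is the set of edits of $X$, whose law depends on the model. This raises a question.

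*Q1: Is agnosticism still almost free when the watermark must be robust?*

Their algorithm, SEAL, hashes tokens to a few codes. Their optimal schemes use no such compression, so their theory does not say what hashing gains.

*Q2: Does an optimal watermark benefit from hashing, and how many codes should it use?*

Users also rewrite whole passages, and a count of edited tokens describes such users poorly.

*Q3: Which property of a family of edits determines the cost of agnosticism?*

We answer these questions as follows.

1. **Substitutions.** Agnosticism multiplies the exponent by $H/(H+V)$, up to an explicit rounding correction that matters when $c$ is small. The law covers large vocabularies and binary ones.
2. **Hashing.** A uniformly random region, placed on a hashed version of the text, attains the law. The optimal number of codes is about $(nk/c)^{H/(H+V)}$. Without hashing, the same construction gives only $(H-V)_+$.
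3. **Rewriting patterns.** Over large alphabets, agnosticism divides the exponent by an integer $\Gamma$ determined by the pattern. For example, $\Gamma=b+1$ when the user may rewrite $b$ runs of consecutive passages, whatever the permitted length of a run.

### 1.1 Related works

The closest work is Huang et al. (2025), whose theory first appeared in Huang et al. (2023). We use their definitions, and we follow them in obtaining couplings from Strassen's theorem. He et al. (2024) optimize the generator and detector jointly, with a key distribution adapted to the model, and also treat meaning-preserving attacks. For unedited text, Lattimore (2026) proves nearly matching bounds for token-level agnostic watermarks, and Huang et al. (2026) find the optimal growth of evidence near a known anchor model.

Many agnostic watermarks have robustness guarantees (Kuditipudi et al., 2023; Christ & Gunn, 2024). Golowich & Moitra (2024) and Mazor et al. (2026) hash tokens into the alphabet of a pseudorandom code. Yossef et al. (2026) hash semantic embeddings and bound detection in terms of a semantic entropy. Francati et al. (2025) identify $1-1/k$ as the limiting corruption rate for code-based watermarks. These results give sufficient conditions or thresholds for detection. We are not aware of an earlier determination of the optimal Type I exponent of robust agnostic watermarks at a given robust entropy.

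Robust entropy is the *fuzzy min-entropy* of Fuller et al. (2016). They show that it suffices for key extraction from a known noisy source, but not from a family of sources. Our results quantify an analogous separation for watermarks.

Several of our tools are classical. Random grouping of coordinates is standard in Hamming sketches (Yao, 2003). Our analysis of it uses the halving algorithm (Littlestone, 1988) with randomly sampled labels (Helmbold & Panizza, 1997). For rewriting patterns we use the greedy vectors of Edmonds (1970) and the threshold rounding of Hochbaum (1982). The impossibility results rest on the entropy inequality of Han (1978), a case of Shearer's lemma.

## 2 Theoretical Results

This section answers Q1 and Q3. Appendices B and C contain the formal definitions and statements.

Let $B(x)$ be the set of texts into which the user may turn $x$. The robust entropy of a model $\rho$ is

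$$H(\rho)=-\ln\max_z\rho(B(z)).$$

A detector that knows $\rho$ can use $R=B(X)$, which has zero Type II error and Type I error $e^{-H(\rho)}$. Let $L(H)$ be the largest $\ln(1/\alpha)$ that one distortion-free agnostic watermark achieves for all models with $H(\rho)\ge H$, at a fixed Type II error $\beta$.

**The best exponent under substitutions.** Put $K=\ln(nk/c)$ and $V=cK$. Describing one edit takes about $K$ nats, and $\ln|B(x)|=V+O(c)$.

**Theorem 2.1** (Informal statement of Theorem C.1)**.** *If $H=O(V)$ and $n/c$ exceeds a constant, then*

$$L(H)=H-cw+O(c\ln K),\qquad w=\max_{j\in\{1,2,\dots\}}\frac{\min\{H,jK\}}{c+j}.$$

*The main term equals $H/(c+1)$ for $H\le K$, and it is always within $K/4$ of $H^2/(H+V)$.*

In particular, a single substitution can halve the exponent, even over a binary vocabulary.

To see the source of the loss, consider outputs that differ from a template in $c+j$ places. The user can undo any $c$ differences, so every set of $j$ differences must be flagged. A detector that knows the model knows which differences occur together. An agnostic detector does not, and it retains only a fraction $j/(c+j)$ of the evidence. Robust entropy $H$ is possible once $j\approx H/K$, which gives the fraction $H/(H+V)$.

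**The number of tokens required.** Suppose the user edits a fraction $\delta$ of the tokens and the robust entropy is $h$ per token. Put $v=\delta\ln(k/\delta)$.

**Corollary 2.2** (Informal statement of Corollary C.2)**.** *If $v\sqrt{\ln K/K}\ll h=O(v)$, the number of tokens needed for a small Type I error $\alpha$ is asymptotically*

$$\Big(\frac1h+\frac{v}{h^2}\Big)\ln\frac1\alpha .$$

The first term suffices when the model is known. Huang et al. (2025) show that the familiar $h^{-2}$ rate can be beaten on unedited text. Under edits, a term of that form returns as the cost of agnosticism.

**General rewriting patterns.** Now regard each position as a whole passage, so that the alphabet is very large. Let $\mathcal E$ be the family of sets of positions that the user may rewrite. An *obstruction* is a set outside $\mathcal E$ all of whose proper subsets lie in $\mathcal E$. Let $\Gamma$ be the largest size of an obstruction.

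**Theorem 2.3** (Informal statement of Theorem C.3)**.** *For every fixed pattern $\mathcal E$ and all sufficiently large alphabets,*

$$L(H)=H/\Gamma+O(\ln H)\qquad\text{as }H\to\infty .$$

The number of rewritten positions does not determine the cost. One long run costs a factor of two, while two isolated passages cost a factor of three.

## 3 From Theory to Construction

This section answers Q2 by describing the watermark that attains Theorem 2.1.

### 3.1 Methods

**Grouping and hashing.** Assign each position independently and uniformly to one of $m=\lceil cK^5\rceil$ groups. For each group, draw an independent uniformly random function from its possible contents to $[q]$, where $q=\lceil e^w\rceil$. Together these functions define a *sketch* $\varphi(x)\in[q]^m$. A substitution in $x$ changes at most one coordinate of $\varphi(x)$.

**Detection rule.** Mark each element of $[q]^m$ independently with probability $p$. Flag a text if its sketch is within Hamming distance $c$ of a marked element. The final region is the union of a constant number of independent copies of this construction.

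**Coupling.** The generator couples $X\sim\rho$ with the key so that, with probability at least $1-\beta$, every edit of $X$ is flagged. It suffices that $\varphi(X)$ be marked in one copy.

### 3.2 Theoretical guarantees

The watermark is distortion-free by construction. Each copy has Type I error at most $p(emq/c)^c$, so an edit now costs about $\ln q$ nats rather than $K$ nats.

The risk is that hashing merges too many outputs. The main step of the proof shows that, with constant probability, $e^{H-O(c\ln K)}$ distinct sketches remain. We can therefore take $p$ close to $e^{-H}$. Both larger and smaller values of $q$ lose evidence (Remark D.4).

## 4 Discussions

Agnosticism costs an additive constant on unedited text. Under edits its cost is multiplicative, and we have identified the factor for substitutions and for general rewriting patterns. The loss persists when the user never sees the key. The results also give hashing a statistical purpose: it makes edits cheap to tolerate while keeping enough distinct outputs to select from.

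**Limitations.** The bounds concern worst-case models, and we report no experiments. The generator is a coupling of whole sequences, and we do not claim that generation or detection is efficient. The error in Theorem 2.1 is negligible only for large $K$, so the exact exponent at a fixed vocabulary and edit rate remains open. The impossibility part of Theorem 2.3 needs an alphabet of size at least $\Gamma e^H$. Insertions and deletions are not covered.

## A Notations

We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. Texts, also called words, are elements of $\Omega=\mathbb Z_k^n$, where $k\ge2$. The restriction of $x$ to $I\subset[n]$ is $x_I$. For a vector $u$ we write $u(I)=\sum_{i\in I}u_i$. Members of a list are counted with multiplicity.

For $1\le c\le n$, $K=\ln(nk/c)$ and every integer $r\ge0$,

$$\sum_{i\le r}\binom ni k^i\le e^{rK}\big(1+ke^{-K}\big)^n\le e^{rK+c}.\tag{1}$$

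In particular, a Hamming ball of radius $r$ has at most $e^{rK+c}$ elements.

## B Robust Agnostic Watermarking as a Hypothesis Testing Problem

**Definition B.1** (Rewriting pattern)**.** A rewriting pattern is a family $\mathcal E$ of subsets of $[n]$ that is closed under taking subsets, contains $\emptyset$, and does not contain $[n]$. Set

$$B(x)=\{z:\{i:z_i\ne x_i\}\in\mathcal E\},\qquad \mathcal Q_H=\{\rho:\rho(B(z))\le e^{-H}\text{ for all }z\}.$$

Note that $z\in B(x)$ if and only if $x\in B(z)$. The *core* of $R\subset\Omega$ is $R^\circ=\{x:B(x)\subset R\}$.

The following problem combines Problems B.4 and C.17 of Huang et al. (2025).

**Problem B.2** (Robust agnostic watermarking)**.** A watermark for $\mathcal Q_H$ consists of a law for a random set $R\subset\Omega$ and, for each $\rho\in\mathcal Q_H$, a coupling of $R$ with $X\sim\rho$. Its Type I error is $\alpha=\max_z\mathbb P(z\in R)$. Its Type II error is $\sup_{\rho\in\mathcal Q_H}\mathbb P(X\notin R^\circ)$. For fixed $\beta\in(0,1)$, let $L(H)$ be the supremum of $\ln(1/\alpha)$ over watermarks with Type II error at most $\beta$.

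This definition lets the user choose an edit after seeing $R$. We also consider a weaker user.

**Problem B.3** (Secret key)**.** Define $L_{\rm sec}(H)$ in the same way, with the following Type II requirement. For every $\rho\in\mathcal Q_H$ and every randomized edit $Y\in B(X)$ that is conditionally independent of $R$ given $X$, we require $\mathbb P(Y\notin R)\le\beta$.

Clearly $L(H)\le L_{\rm sec}(H)$.

**Remark B.4** (The model-aware benchmark)**.** Zero Type II error forces $R\supset B(X)$, so $H(\rho)$ is exactly the best model-aware exponent at $\beta=0$. For $\beta>0$, a model supported on $S$ words forces $\alpha\ge(1-\beta)/S$. Our hard instances have $\ln S=H+O(\ln V)$ in Theorem C.1 and $\ln S\le H+\ln(\Gamma+1)$ in Theorem C.3. Thus $H$ is also the worst-case model-aware exponent to first order.

## C Statistical Limits of Robust Agnostic Watermarking

### C.1 Rates under substitutions

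Let $\mathcal E$ consist of all sets of size at most $c$. Define $K$, $V$ and $w$ as in Section 2, and put $\Phi=H-cw$.

**Theorem C.1.** *Fix $\beta\in(0,1)$ and an integer $\theta\ge1$. There is a constant $C=C(\beta,\theta)$ such that, for all $k\ge2$, $c\ge1$, $n\ge Cc$ and $0<H\le\theta V$,*

$$\Phi-Cc\ln K\ \le\ L(H)\ \le\ \Phi+C(c+\ln K),\qquad L_{\rm sec}(H)\le\frac{\Phi+C(c+\ln K)}{1-\beta}.$$

*Moreover, $\Phi=H/(c+1)$ if $H\le K$, and in all cases*

$$\frac{H^2}{H+V}\le\Phi\le\frac{H^2}{H+V}+\frac K4.\tag{2}$$

Dividing by $n$ and letting $n\to\infty$ gives the number of tokens.

**Corollary C.2.** *Let $0<\delta\le1/C$ be rational. Put $K=\ln(k/\delta)$ and $v=\delta K$, and let $0<h\le\theta v$. Let $n_\alpha$ be the least $n$ for which $c=\delta n$ is a positive integer and $L(hn)\ge\ln(1/\alpha)$, with $n_\alpha=\infty$ if there is none. Then*

$$\limsup_{\alpha\to0}\left|\frac{\ln(1/\alpha)}{n_\alpha}-\frac{h^2}{h+v}\right|\le C\delta\ln K .$$

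### C.2 Rates under general rewriting patterns

**Theorem C.3.** *Fix $\beta\in(0,1)$. There is a constant $C=C(\beta)$ such that, for every rewriting pattern, every $k\ge2$ and every $H>0$,*

$$L(H)\ge\frac H\Gamma-Cn\ln\big(n(H+2)\big).$$

*If $k\ge\Gamma e^H$, then also*

$$L(H)\le\frac H\Gamma+\ln\frac2{1-\beta},\qquad L_{\rm sec}(H)\le\frac{H/\Gamma+2\ln2}{1-\beta}.$$

**Example C.4** (Runs)**.** Suppose the user may rewrite $b$ intervals of length at most $\ell$, and $n>b\ell$. By greedy covering, a set lies outside $\mathcal E$ exactly when it contains $b+1$ positions with consecutive gaps at least $\ell$. Hence $\Gamma=b+1$.

**Example C.5** (Quotation)**.** Suppose the user keeps $\ell$ consecutive positions in place and may rewrite everything else. The obstructions are the minimal sets that meet every interval of length $\ell$. Such a set has at most two points in any one interval, since the middle one of three would be redundant. Hence $\lfloor n/\ell\rfloor\le\Gamma\le2\lceil n/\ell\rceil$.

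## D Proofs

### D.1 Supporting lemmata

We use two published results.

- **Strassen (1965), finite case.** Let $\rho$ and $\eta$ be distributions on two finite sets, with a relation between the sets. Suppose that $\rho(U)\le\eta(\text{elements related to some point of }U)+\beta$ for every $U$. Then some coupling of $\rho$ and $\eta$ is related with probability at least $1-\beta$.
- **Han (1978).** Let $y=(y_1,\dots,y_t)$ take finitely many values, and let $J$ be a uniformly random $j$-subset of $[t]$. The Shannon entropies satisfy $\mathbb E_J\operatorname{Ent}(y_J)\ge(j/t)\operatorname{Ent}(y)$.

Call $U\subset\Omega$ *large* if $\rho(U)\ge\beta$ for some $\rho\in\mathcal Q_H$.

**Lemma D.1** (Hitting suffices)**.** *Let $R_0$ be a random set with $\mathbb P(z\in R_0)\le\alpha_0$ for all $z$. Suppose $\mathbb P(R_0^\circ\cap U\ne\emptyset)\ge\gamma$ for every large $U$, where $0<\gamma\le1$. Then*

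$$L(H)\ge\ln(\gamma/\alpha_0)-\ln\big(1+\ln(1/\beta)\big).$$

*Proof.* Let $R$ be the union of $\lceil\gamma^{-1}\ln(1/\beta)\rceil$ independent copies of $R_0$. Its Type I error is at most $(1+\ln(1/\beta))\alpha_0/\gamma$. Its core meets each large set with probability at least $1-\beta$. Hence $\rho(U)\le\mathbb P(R^\circ\cap U\neq\emptyset)+\beta$ for every $U$ and every $\rho\in\mathcal Q_H$. Apply Strassen's theorem to the relation $x\in R^\circ$. □

**Lemma D.2** (Sparse sampling)**.** *Let $Y_1,\dots,Y_N$ be independent random subsets of $\Omega$, each of size at most $S$. Suppose $\mu_z:=\sum_i\mathbb P(z\in Y_i)\le1$ for all $z$. Then, for every integer $D\ge1$, the probability that some $z$ lies in more than $D$ of the sets is at most $NS2^{-D}$.*

*Proof.* For fixed $z$ the probability is at most $\mu_z^{D+1}/(D+1)!\le\mu_z2^{-D}$. Sum over $z$ and use $\sum_z\mu_z\le NS$. □

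**Lemma D.3** (Projection bound)**.** *Let $a,y_1,\dots,y_t$ be independent random words, each $y_i$ uniform on some set, and write $y=(y_1,\dots,y_t)$. Let $1\le j\le t$, and suppose that always*

$$a+y(J)\in B\big(a+y([t])\big)\qquad\text{for all }J\subset[t]\text{ with }|J|=j.$$

*Let $(a^1,\dots,a^M)$ and $(y^1,\dots,y^N)$ be two independent lists, with each $a^r$ distributed as $a$ and each $y^l$ as $y$. Let $\rho$ be the empirical distribution of the $MN$ words $a^r+y^l([t])$. If $\mathbb P(\rho\in\mathcal Q_H)\ge\gamma>0$, then with $\Psi=\ln M+(j/t)\ln N$,*

$$L(H)\le\Psi+\ln\frac1{\gamma(1-\beta)},\qquad L_{\rm sec}(H)\le\frac{\Psi+\ln2}{\gamma(1-\beta)}.$$

*Proof.* Fix a watermark with Type I error $\alpha$, and draw $R$ independently of the lists. This is where agnosticism enters.

**First bound.** Given $R$ and $a$, let

$$f=\mathbb P_y\big(a+y([t])\in R^\circ\big),\qquad f_J=\mathbb P_y\big(a+y(J)\in R\big).$$

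The set of $y$ counted by $f$ projects on the coordinates $J$ to a set of density at most $f_J$. If $f>0$, Han's inequality for the uniform distribution on this set gives $(j/t)\ln f\le\mathbb E_J\ln f_J$. By Jensen's inequality, $f^{j/t}\le\mathbb E_Jf_J$. Since $a+y(J)$ is independent of $R$, we have $\mathbb Ef_J\le\alpha$. Therefore

$$\gamma(1-\beta)\le\mathbb P(R^\circ\cap\operatorname{supp}\rho\ne\emptyset)\le M\,\mathbb E\min\{1,Nf\}\le M\,\mathbb E(Nf)^{j/t}\le e^{\Psi}\alpha .$$

**Second bound.** If $\rho\in\mathcal Q_H$, draw $X$ given $R$ from the watermark's coupling. Otherwise draw $X\sim\rho$ independently of $R$. Choose $(r,l)$ uniformly among the pairs whose word is $X$, and put $(a^*,y^*)=(a^r,y^l)$. For an independent uniform $J$, let $Y=a^*+y^*(J)$. Given the lists, this is an edit permitted in Problem B.3. Hence $\mathbb P(Y\in R)\ge\gamma(1-\beta)$.

Condition on $R$. By a union bound, the law of $a^*$ has density at most $M$ relative to that of $a$. Likewise, the law of $(a^*,y^*)$ has density at most $MN$ relative to that of $(a,y)$. Write the two relative entropies, averaged over $R$, as $D_0$ and $D_0+D_1$. Then $D_0\le\ln M$ and $D_0+D_1\le\ln(MN)$.

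Apply the chain rule, and Han's inequality conditionally on $(R,a^*)$. The relative entropy of $(R,J,a^*,y^*_J)$ from $(R,J,a,y_J)$, where $R,J,a,y$ are independent, is at most

$$D_0+\tfrac jtD_1=\big(1-\tfrac jt\big)D_0+\tfrac jt(D_0+D_1)\le\Psi.$$

The event $a+y(J)\in R$ has probability at most $\alpha$. Data processing now gives $\gamma(1-\beta)\ln(1/\alpha)-\ln2\le\Psi$. □

### D.2 Proof of Theorem C.1

All implied constants depend only on $\beta$ and $\theta$. By taking $C$ large, we may assume $K\ge3$ and $n\ge(\theta+1)c$. By (1), $|B(x)|\le e^{V+c}$. Fix an integer $D=O(V)$ such that

$$4D^2e^{H+V+c}\,2^{-D}\le1/V.\tag{3}$$

**The main term.** The maximum defining $w$ is attained at some $j\le\lceil H/K\rceil\le\theta c$. If $H\le K$, it is attained at $j=1$, so $\Phi=H/(c+1)$.

Put $s=H/K$. Maximizing over real $j$ gives $w\le H/(c+s)$, and taking $j=\lceil s\rceil$ gives $w\ge H/(c+s+1)$. Since $H-cH/(c+s)=H^2/(H+V)$,

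$$0\le\Phi-\frac{H^2}{H+V}\le\frac{csK}{(c+s)^2}\le\frac K4.$$

This proves (2).

**Upper bound.** Let $j\le\theta c$ attain the maximum defining $w$, and put $t=c+j$. Choose $t$ disjoint blocks of $\lfloor n/t\rfloor$ positions. Let $y_i$ be uniform among the words that have exactly one nonzero symbol, located in block $i$. The number of such words is

$$b=\lfloor n/t\rfloor(k-1)\ge\frac{e^K}{4(\theta+1)}.$$

Let $a$ be uniform on $\Omega$. Removing $c$ summands changes $c$ tokens, so the first hypothesis of Lemma D.3 holds. Take lists of independent samples, of lengths

$$N=\max\big\{1,\lfloor\min\{e^H,b^j2^{-t}\}\rfloor\big\},\qquad M=\lceil D^2e^H/N\rceil .$$

Then $\ln N\ge\min\{H,jK\}-O(c)$ and $D^2e^H\le MN\le2D^2e^H$.

We show that $\rho\in\mathcal Q_H$ with high probability. If $y([t])\in B(z)$, then $y([t])$ agrees with $z$ on at least $j$ whole blocks. This has probability at most $\min\{1,2^tb^{-j}\}\le1/N$. Apply Lemma D.2 to the sets $B(y^l([t]))$. Except with probability $Ne^{V+c}2^{-D}$, every ball of radius $c$ contains at most $D$ of the words $y^l([t])$. The same then holds for each translate of this list.

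Next condition on the $y^l$, and consider the $M$ independent sets $\bigcup_lB(a^r+y^l([t]))$. Each has size at most $Ne^{V+c}$ and contains a fixed $z$ with probability at most $Ne^{V+c}k^{-n}$. We have $\ln(MNe^{V+c})=O(V)$, while

$$\frac V{n\ln k}\le\frac cn\Big(1+\log_2\frac nc\Big).$$

Thus $MNe^{V+c}\le k^n$ once $C$ is large, and Lemma D.2 applies again. Except with probability $MNe^{V+c}2^{-D}$, every ball meets at most $D$ of the $M$ translates.

By (3), both conclusions hold with probability at least $\gamma=1-1/V$. They imply $\rho(B(z))\le D^2/(MN)\le e^{-H}$ for all $z$. Finally,

$$\Psi=\ln(MN)-\frac ct\ln N\le H-\frac{c\min\{H,jK\}}{c+j}+O(c+\ln K)=\Phi+O(c+\ln K).$$

Lemma D.3 gives both upper bounds. For the second, note that $\Phi/\gamma\le\Phi+O(1)$ because $0\le\Phi\le\theta V$.

**Lower bound.** Use the sketch of Section 3.1, and write $g:[n]\to[m]$ for the grouping. We prove that every large $U$ satisfies

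$$\mathbb P\big(|\varphi(U)|\ge e^{H-C_1c\ln K}\big)\ge\tfrac14\tag{4}$$

for a constant $C_1$.

This suffices. Take $p=\min\{1,e^{-H+C_1c\ln K}\}$, and let $R_0$ be the set of words whose sketch is within distance $c$ of a mark. A word with a marked sketch lies in $R_0^\circ$. By (4), $R_0^\circ$ meets $U$ with probability at least $(1-e^{-1})/4$. Also,

$$\mathbb P(z\in R_0)\le p(emq/c)^c\le e^{-H+cw+O(c\ln K)}.$$

Lemma D.1 then gives the lower bound.

It remains to prove (4). From now on let $t=c+\lceil H/K\rceil=O(c)$. The definition of $w$ gives

$$q^t\ge e^H,\qquad q^{j}\ge e^{\min\{H,(j-c)_+K\}}\quad\text{for all integers }j\ge0.\tag{5}$$

*Step 1: pass to a sparse list.* Choose $\rho\in\mathcal Q_H$ with $\rho(U)\ge\beta$. Sample $N=\max\{1,\lfloor\beta e^H\rfloor\}\le e^H$ words independently from $\rho(\cdot\mid U)$. Each lies in a given ball of radius $c$ with probability at most $1/N$. By Lemma D.2 and (3), some such list has at most $D$ members in every ball of radius $c$. Fix this list.

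A ball of radius $r\ge c$ is covered by the radius-$c$ balls whose centers lie within distance $r-c$ of its center. By (1), for every $r\ge0$,

$$\text{a ball of radius }r\text{ contains at most }\min\{e^H,De^{(r-c)_+K+c}\}\text{ members.}\tag{6}$$

*Step 2: predict each member with few mistakes.* Let $P\subset[n]$ contain each position independently with probability $1/K$, independently of $g$. This set is used only in the analysis.

For a member $x$ and a position $i$, consider the members that agree with $x$ on $P\cap[i-1]$. Let $\hat x_i$ be their most frequent symbol at position $i$, with ties broken in a fixed order. Let $W(x)=\{i:\hat x_i\ne x_i\}$ be the set of mistakes. The event $i\in W(x)$ depends only on $P\cap[i-1]$. Hence, for every set $I$ not depending on $P$,

$$\mathbb E_P|W(x)\cap I\cap P|=K^{-1}\,\mathbb E_P|W(x)\cap I|.\tag{7}$$

Each mistake that falls in $P$ at least halves the number of agreeing members, and $x$ itself always remains. So fewer than $r_0=\lfloor\log_2N\rfloor+1$ mistakes fall in $P$. As the positions are revealed in order, each successive mistake falls in $P$ with conditional probability $1/K$. Thus $|W(x)|$ is stochastically dominated by a sum of $r_0$ independent geometric variables of mean $K$, and

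$$\mathbb E|W(x)|^2\le2r_0^2K^2=O(c^2K^4).$$

Let $Z(x)$ be the number of unordered pairs of mistakes that lie in the same group. Since $W(x)$ is independent of $g$, we have $\mathbb EZ(x)\le\mathbb E|W(x)|^2/m=O(c/K)$. A group with $u$ mistakes contributes at least $u-1$ pairs. Therefore, for every $J\subset[m]$,

$$|W(x)\cap g^{-1}(J)|\le|J|+Z(x).\tag{8}$$

*Step 3: few members are crowded.* Let $F$ be the number of sets $J\subset[m]$ with $|J|\le t$. As in (1), $F\le(m/c)^te^c=e^{O(c\ln K)}$. Let $\Delta>0$ be a parameter. Call a member $x$ *crowded* if, for some such $J$, more than $q^{|J|}e^\Delta$ members agree with $x$ outside $g^{-1}(J)$.

For crowded $x$, let $J(x)$ be the first witness in a fixed order, and put $I(x)=g^{-1}(J(x))$. For other $x$, put $I(x)=\emptyset$. These sets do not depend on $P$. Define $A(x)=|W(x)\cap I(x)\cap P|$. By (7) and (8),

$$\mathbb EA(x)\le\big(t+\mathbb EZ(x)\big)/K=O(c/K).$$

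Let $x$ be a uniformly random member, and put $d=\lfloor8\,\mathbb E[A(x)+Z(x)]\rfloor$. Then $dK=O(c)$, and Markov's inequality gives $\mathbb P(A(x)+Z(x)>d)\le1/8$.

Now fix $g$ and $P$. We count the crowded members with $A(x)+Z(x)\le d$ by specifying each in four stages.

1. Specify $J=J(x)$, in at most $F$ ways. Write $j=|J|$ and $I=g^{-1}(J)$.
2. Specify $x$ outside $I$. This restriction is shared by more than $q^je^\Delta$ members, so there are at most $Nq^{-j}e^{-\Delta}$ choices.
3. Specify the positions and true symbols of the at most $d$ mistakes in $I\cap P$. By (1) there are at most $e^{dK+c}$ choices.
4. Scanning from left to right, these data determine $x_P$ and all the predictions $\hat x_i$. They therefore determine the word that equals $x$ outside $I$ and $\hat x$ on $I$. By (8), $x$ is within distance $j+d$ of this word. By (5) and (6), at most $De^{dK+c}q^j$ choices remain.

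The total is at most $NFDe^{2dK+2c-\Delta}$. This equals $N/8$ for

$$\Delta=\ln(8FD)+2dK+2c=O(c\ln K).$$

With this choice, a random member is crowded with probability at most $1/8+1/8=1/4$. By Markov's inequality, with probability at least $1/2$ over $g$, at least $N/2$ members are not crowded.

*Step 4: count collisions.* Fix such a $g$. Two words that differ in exactly $j$ groups have equal sketches with probability $q^{-j}$. Let $x$ be a member that is not crowded, and consider the expected number of members that share its sketch.

Members differing from $x$ in more than $t$ groups contribute at most $Nq^{-t}\le1$. For each $J$ with $|J|\le t$, members differing from $x$ in exactly the groups $J$ contribute at most $e^\Delta$. So the expectation is at most $1+Fe^\Delta$.

With probability at least $1/2$, there are therefore at most $2N(1+Fe^\Delta)$ ordered pairs of uncrowded members with equal sketches. In that case the Cauchy–Schwarz inequality gives

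$$|\varphi(U)|\ge\frac{(N/2)^2}{2N(1+Fe^\Delta)}\ge e^{H-O(c\ln K)}.$$

This proves (4), and with it the theorem. □

**Remark D.4** (The number of codes)**.** Run the construction with any $q$ and with $r$ copies, and require the generator to output a word with a marked sketch. The Type I error is at least $\frac12\min\{1,rpq^c\}$. A model with at most $S$ sketches requires $rpS\ge1-\beta$. So the exponent is at most $(\ln S-c\ln q)_++O(1)$.

Consider the hard instance of the upper bound, with maximizer $j$. Each translate lies within distance $c+j$ of its center $a^r$, so

$$S\le\min\{MN,\ Mq^{c+j}e^{O(c\ln K)}\}.$$

Up to $O(c\ln K)$, the exponent is therefore at most the positive part of

$$\min\{\Phi-c(\ln q-w),\ \Phi-j(w-\ln q)\},$$

which peaks at $\ln q=w$. Marking unhashed words replaces $q^c$ by $|B(x)|=e^{V+O(c)}$, and gives at most $(H-V)_++O(c+\ln K)$.

### D.3 Proof of Theorem C.3

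**Upper bound.** Let $T$ be an obstruction of size $\Gamma$. We apply Lemma D.3 with $a=0$, $M=1$, $t=\Gamma$ and $j=1$. Let $y_i$ have a uniform symbol at the $i$-th position of $T$ and zeros elsewhere. Keeping one summand rewrites a proper subset of $T$, which is permitted.

Put $N=\lceil\Gamma e^H\rceil\le k$. Form $y^1,\dots,y^N$ by sampling $N$ symbols without replacement at each position of $T$, independently across positions.

Since $T\notin\mathcal E$, a word in $B(z)$ agrees with $z$ at some position of $T$. Hence $B(z)$ contains at most $\Gamma$ members of the list, and $\rho\in\mathcal Q_H$ always. Lemma D.3 applies with $\gamma=1$ and

$$\Psi=\frac{\ln N}\Gamma\le\frac{H+\ln(\Gamma+1)}\Gamma\le\frac H\Gamma+\ln2 .$$

This gives both upper bounds.

**Lower bound.** Put $H_0=H-\ln(1/\beta)$ and $\lambda=H_0/\Gamma-n$. Since $L(H)\ge0$, we may assume $\lambda>0$. Give each position $i$ and symbol $s$ an independent standard exponential score $\xi_i(s)$, and let

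$$R_0=\Big\{z:\sum_i\xi_i(z_i)\ge\lambda\Big\}.$$

This is the test statistic of Aaronson (2022). Its Type I error is

$$e^{-\lambda}\sum_{i<n}\lambda^i/i!\le e^{-\lambda}(1+H)^n.$$

Fix a large $U$, choose $\rho\in\mathcal Q_H$ with $\rho(U)\ge\beta$, and let $\mu=\rho(\cdot\mid U)$. For $x\in\operatorname{supp}\mu$ and $I\subset[n]$, define

$$\sigma_x(I)=-\ln\mu\{z:z_I=x_I\}.$$

Let $\mathcal S$ be the family of complements of members of $\mathcal E$. For $S\in\mathcal S$, the words that agree with $x$ on $S$ all lie in $B(x)$. Hence $\sigma_x(S)\ge H_0$.

*Step 1: divide the entropy among the positions.* For an ordering $\pi$ of $[n]$, let

$$a^\pi_i(x)=-\ln\mu(x_i\mid\text{the coordinates of }x\text{ that precede }i\text{ in }\pi).$$

These numbers are nonnegative, and their sum over an initial segment $I$ of $\pi$ equals $\sigma_x(I)$. For an arbitrary $I$,

$$\mathbb E_{x\sim\mu}\exp\Big(\sum_{i\in I}a_i^\pi(x)-\sigma_x(I)\Big)=\sum_{x\in\operatorname{supp}\mu}\mu\{z:z_I=x_I\}\prod_{i\notin I}e^{-a^\pi_i(x)}\le1.$$

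To check the inequality, fix $x_I$ and sum out the other coordinates in the reverse order of $\pi$.

Put $\tau=\ln(2^{n+1}n!)$. By Markov's inequality and a union bound, there is a set of $\mu$-mass at least $1/2$ on which

$$\sum_{i\in I}a^\pi_i(x)\le\sigma_x(I)+\tau\qquad\text{for all }\pi\text{ and }I.\tag{9}$$

*Step 2: balance the division.* Fix $x$ satisfying (9). We claim that some convex combination $u$ of the vectors $a^\pi(x)$ has $u(S)\ge H_0/\Gamma$ for all $S\in\mathcal S$. By the minimax theorem, it suffices to find, for each random $S\in\mathcal S$, one ordering that achieves this in expectation.

Put $p_i=\mathbb P(i\in S)$ and $I=\{i:p_i\ge1/\Gamma\}$. Suppose $I\notin\mathcal S$. Then its complement contains an obstruction $T$. Every member of $\mathcal S$ meets $T$, so

$$1\le\sum_{i\in T}p_i<|T|/\Gamma\le1,$$

a contradiction. Thus $I\in\mathcal S$. Any ordering that lists $I$ first satisfies

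$$\sum_ip_ia^\pi_i(x)\ge\sigma_x(I)/\Gamma\ge H_0/\Gamma,$$

which proves the claim.

Replace each $u_i$ by $\lfloor\min\{u_i,H\}\rfloor$. The resulting vector satisfies

$$u(S)\ge\lambda\quad(S\in\mathcal S),\qquad u(I)\le\sigma_x(I)+\tau\quad(I\subset[n]).\tag{10}$$

There are at most $(H+1)^n$ possible vectors. Hence a single $u$ satisfies (10) for all $x$ in a set $U'\subset U$ with $\mu(U')\ge\frac12(H+1)^{-n}$.

*Step 3: find a word with high scores.* Define

$$Z=e^{u([n])}\sum_{x\in U'}\mu(x)\,\mathbb 1\{\xi_i(x_i)\ge u_i\text{ for all }i\}.$$

Then $\mathbb EZ=\mu(U')$. Grouping pairs of words by the set of positions where they agree, and using (10),

$$\mathbb EZ^2=\sum_{x,z\in U'}\mu(x)\mu(z)\,e^{u(\{i:x_i=z_i\})}\le\sum_{x\in U'}\mu(x)\sum_{I\subset[n]}e^{u(I)-\sigma_x(I)}\le\mu(U')\,2^ne^\tau .$$

Therefore

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\gamma:=\frac{e^{-\tau}}{2^{n+1}(H+1)^n}.$$

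If $Z>0$, some $x\in U$ has $\xi_i(x_i)\ge u_i$ for all $i$. Every $z\in B(x)$ agrees with $x$ on some $S\in\mathcal S$. Scores are nonnegative, so the total score of $z$ is at least $u(S)\ge\lambda$. Thus $x\in R_0^\circ$.

Lemma D.1 now gives

$$L(H)\ge\lambda-n\ln(1+H)-\ln(1/\gamma)-O(1)=\frac H\Gamma-O\big(n\ln(n(H+2))\big),$$

with constants depending only on $\beta$. □
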